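# Inaccessible velocities of affine connection control systems: realization at one point and sharp bounds at generic points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbero Liñán characterized the accessibility of analytic affine connection control systems at velocities in the symmetric closure $\mathcal S$ of the inputs, assuming that the connection restricts to $\mathcal S$. She asked for an extension to all velocities and suggested holonomy as a tool. We study which sets of velocities can be inaccessible. At one configuration, when $\mathcal S$ has corank $m\ge2$, every nonempty real algebraic cone in the quotient by $\mathcal S$ occurs. It does so even with parallel inputs and a fixed holonomy algebra, and also for the Euclidean connection. At generic configurations of a system that is accessible from some velocity, there are sharp bounds. At most six hyperplanes of a pencil are inaccessible. If the torsion-free connection restricts to $\mathcal S$ and $m\geq 2$, then, modulo $\mathcal S$, an inaccessible nonsingular hypersurface has degree at most three, and at most $m+1$ inaccessible hyperplanes are in general position. Without the restriction hypothesis these last two bounds fail for every $m\ge2$.

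## I. Introduction

An **analytic affine connection control system (ACCS)** $\Sigma=(Q,\nabla,\mathscr Y,U)$ consists of

- a connected analytic manifold $Q$ of dimension $n$,
- an analytic affine connection $\nabla$,
- analytic input vector fields $\mathscr Y=\{Y_1,\dots,Y_r\}$,
- a control set $U\subset\mathbb R^r$ with $0\in\operatorname{conv}(U)$ and $\operatorname{aff}(U)=\mathbb R^r$.

Its trajectories solve
$$\nabla_{\gamma'}\gamma'=\sum_a u^aY_a(\gamma).\tag{1.1}$$
On $TQ$ this is a control-affine system whose drift is the geodesic spray $Z$ and whose inputs are the vertical lifts $Y_a^V$. We write $N\subset TQ$ for the set of **inaccessible velocities**, those from which $\Sigma$ is not accessible, and $N_q=N\cap T_qQ$.

Let $\mathcal S=\operatorname{Sym}^{(\infty)}(\mathscr Y)$ be the distribution spanned by the inputs and their iterated symmetric products $\langle X:Y\rangle=\nabla_XY+\nabla_YX$. Lewis and Murray [2] showed that $\mathcal S$ decides accessibility from rest. Barbero Liñán [1] treated the velocities in $\mathcal S$ when $\nabla$ restricts to $\mathcal S$. She left open the remaining velocities, both with and without that hypothesis, and expected the infinitesimal holonomy algebra to be important there. For general polynomial systems, Sarafrazi, Kotta and Bartosiewicz [3] showed that the inaccessible states form an invariant algebraic set and gave algorithms to compute it. Our question is which sets occur for (1.1).

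At a single configuration the answer is that the evident necessary conditions are the only ones, cf. Theorem 3.1. Consequently, in corank at least two, the symmetric closure, the holonomy algebra and a jet of fixed order do not suffice for a criterion at any velocity outside $\mathcal S$, even under the hypothesis of [1].

The main results concern generic configurations, cf. Theorems 4.3 and 4.4. They are easiest to read when $\mathcal S$ has corank two and $\Sigma$ is accessible from some velocity. Then the largest number of inaccessible hyperplanes at a generic configuration is **three** if the torsion-free connection restricts to $\mathcal S$, and **six** in general.

Section II collects the tools. Section III treats one configuration and Section IV treats generic ones. Section V contains a system with six inaccessible planes and two families showing that the hypothesis of [1] is needed in Theorem 4.3. One of these families consists of Levi-Civita connections.

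All objects are real analytic, and *generic* means on an open dense set.

## II. Notation and previous concepts

### A. Orbits and the rank condition

Let $\mathcal L=\operatorname{Lie}^{(\infty)}(Z,\mathscr Y^V)$. Over any open subset of $TQ$, let $\mathcal M$ be the module generated by $\mathcal L$ over the analytic functions. It is a Lie algebra with the same values as $\mathcal L$ at each point.

**Theorem 2.1** ([4], [5], [6]). *The system $\Sigma$ is accessible from $v$ if and only if $\mathcal L_v=T_vTQ$. The orbits of a family of analytic vector fields are immersed submanifolds, whose tangent spaces are the values of the Lie algebra generated by the family.*

We use three consequences.

- The local flow of every element of $\mathcal M$ preserves $N$.
- A set with empty interior that is invariant under the flows of $Z$ and of the $Y_a^V$ lies in $N$. This applies to the zero set of a nonzero analytic function $K$ that divides $ZK$ and all $Y_a^VK$.
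- Locally, $N$ is the common zero set of the determinants of $2n$ brackets. So if $\Sigma$ is accessible from one velocity, then $N$ is nowhere dense, and $N_q\ne T_qQ$ for generic $q$.

**Theorem 2.2** ([2]). *The system $\Sigma$ is accessible from $0_q$ if and only if $\mathcal S_q=T_qQ$.*

### B. The inaccessible cone

An **algebraic cone** is the common real zero set of a family of homogeneous polynomials.

**Proposition 2.3.** *For every $q$, the set $N_q$ is an algebraic cone and $N_q+\mathcal S_q=N_q$. It is empty if $\mathcal S_q=T_qQ$, and it contains $\mathcal S_q$ otherwise.*

*Proof.* Take a bracket with $a$ factors $Z$ and $b$ vertical factors. In natural coordinates $(q,v)$, its $\partial_q$-components are homogeneous polynomials in $v$ of degree $a-b$, and its $\partial_v$-components have degree $a-b+1$. Hence a determinant of $2n$ brackets is a homogeneous polynomial in $v$.

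Since $\langle X:Y\rangle^V=[X^V,[Z,Y^V]]$, the vertical lifts of all iterated symmetric products belong to $\mathcal L$. Their flows translate the fibres, so $N_q+\mathcal S_q=N_q$. The rest follows from Theorem 2.2. ∎

Thus $\Sigma$ is accessible from $v\in\mathcal S_q$ exactly when $\mathcal S_q=T_qQ$, whether or not $\nabla$ restricts to $\mathcal S$. We call
$$C_q=N_q/\mathcal S_q\subset T_qQ/\mathcal S_q$$
the **inaccessible cone**, and we denote by $m$ the generic corank of $\mathcal S$.

Appending an independent equation $\ddot z=u$ changes neither $m$ nor the cones $C_q$. Indeed, the new module $\mathcal M$ is generated by the old one together with $\partial_z$ and $\partial_{\dot z}$. It is therefore enough to construct examples with one input.

### C. On connections restricted to the symmetric closure

The connection **restricts to** $\mathcal S$ if $\nabla_XY$ takes values in $\mathcal S$ whenever $Y$ does, for every $X$.

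Neither (1.1) nor $\mathcal S$ depends on the torsion, and **from now on $\nabla$ is torsion-free**. With arbitrary torsion the restriction hypothesis would say nothing about the local dynamics at regular points of $\mathcal S$. There the tensor $(X,Y)\mapsto\nabla_XY \bmod\mathcal S$ on $TQ\times\mathcal S$ is skew on $\mathcal S\times\mathcal S$. Subtracting a skew $TQ$-valued extension of it from $\nabla$ gives a connection that has the same trajectories and restricts to $\mathcal S$.

## III. Inaccessible velocities at one configuration

Proposition 2.3 has a converse.

**Theorem 3.1.** *Let $m\ge2$ and $r\ge1$, and let $C\subset\mathbb R^m$ be a nonempty algebraic cone. Use coordinates $(x,z)\in\mathbb R^m\times\mathbb R^r$. Each of the following classes contains an ACCS with $r$ inputs such that $\mathcal S$ has constant rank $r$, $\mathcal S_0=\{0\}\times\mathbb R^r$ and*
$$N_0=C\times\mathbb R^r .$$

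1. *Systems on $\mathbb R^{m+r}$ with polynomial Christoffel symbols and parallel inputs $Y_a=\partial_{z_a}$, whose infinitesimal holonomy algebra at every point is $\mathfrak{gl}(m,\mathbb R)$ acting on the first factor. In particular, $\nabla$ restricts to $\mathcal S$.*
2. *Systems on a ball about the origin with the Euclidean connection.*

*In both cases the system can be chosen to agree at the origin with $\ddot x=0$, $\ddot z=u$ to any prescribed finite order.*

*Proof.* We may take $r=1$. Suppose first that $C\ne\mathbb R^m$. If $C$ is defined by the forms $P_1,\dots,P_s$, then for large $k$ it is the zero set of the single form
$$P=\sum_j|x|^{2(k-\deg P_j)}P_j^2$$
of degree $\delta=2k\ge2$. Put $f=(P,P^2,\dots,P^m)$.

The first system is
$$\ddot x=z\,|\dot x|^2f(x),\qquad \ddot z=u.\tag{3.1}$$
Here $\nabla_{\partial_{x_j}}\partial_{x_j}=-zf\cdot\partial_x$, and all other covariant derivatives of coordinate fields vanish. So $\partial_z$ is parallel.

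The second system is $\ddot q=uY(q)$, where $Y$ is defined near the origin by
$$Y(x+zf(x),z)=(f(x),1).\tag{3.2}$$
This makes sense by the inverse function theorem. The integral curves of $Y$ are straight lines with constant velocity, so $\langle Y:Y\rangle=0$. In both systems $\mathcal S$ is spanned by the input, and increasing $k$ gives any required order of agreement.

By Proposition 2.3 it suffices to examine the velocities $v=(w,0)$ at the origin.

*Case $P(w)=0$.* Then $f$ vanishes on $\mathbb Rw$. In both systems the spray and the lifted input are tangent, near the origin, to the tangent bundle of the proper subspace $\mathbb Rw\times\mathbb R$. Hence $v\in N$.

*Case $P(w)\ne0$.* The geodesic with initial velocity $v$ is $(tw,0)$. Let a covector annihilate $\mathcal L_v$, and transport it by the flow of $Z$ to obtain $\lambda(t)$. The derivatives at $0$ of the analytic function $\langle\lambda(t),Y^V\rangle$ are the numbers $\langle\lambda(0),\operatorname{ad}_Z^jY^V\rangle$. So this function vanishes identically.

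In both systems the variational equation has the form $\ddot\eta=A(t)\eta$. Therefore
$$\lambda=\alpha\cdot d\dot x+\beta\,d\dot z-\dot\alpha\cdot dx-\dot\beta\,dz,$$
where $(\alpha,\beta)$ solves the transposed equation.

- For (3.1), we have $\ddot\alpha=0$ and $\ddot\beta=|w|^2\alpha\cdot f(tw)$, and the vanishing function is $\beta$.
- For (3.2), we have $\ddot\alpha=0$ and $\ddot\beta=0$, and the vanishing function is $\beta+\alpha\cdot f(tw)$.

In either case $\alpha$ and $\beta$ are affine in $t$ and
$$\beta(t)+\sum_{i=1}^m\alpha_i(t)P(w)^it^{i\delta}\equiv0 .$$
The exponents $0,1,\delta,\delta+1,\dots,m\delta,m\delta+1$ are distinct, so $\lambda=0$. Hence $v\notin N$.

*Holonomy of (3.1).* Both $\partial_z$ and $dz$ are parallel, so the holonomy algebra lies in $\mathfrak{gl}(m,\mathbb R)$. In coordinates, parallel transport is the identity inside $\{z=0\}$ and along the $z$-lines. Moreover
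$$R(\partial_z,\partial_{x_j})=-f(x)\otimes dx_j,$$
and the values of $f$ span $\mathbb R^m$. By the Ambrose–Singer theorem, the holonomy algebra at every point is $\mathfrak{gl}(m,\mathbb R)$. For an analytic connection it equals the infinitesimal holonomy algebra [7, Ch. II].

Finally let $C=\mathbb R^m$. In class 2 take $Y=\partial_z$. In class 1 take
$$\ddot x=z^k(x\cdot\dot x)\dot x,\qquad\ddot z=u.$$
The direction of $\dot x$ is conserved, so $N=TQ$ because $m\geq 2$. For $a\in\mathbb R^m$ we have $R(\partial_z,a)=-\tfrac k2z^{k-1}\big(B+(\operatorname{tr}B)I\big)$ with $B=ax^{\mathsf T}$. These matrices span $\mathfrak{gl}(m,\mathbb R)$, and the previous paragraph applies. ∎

**Corollary 3.2.** *Let $m\ge2$, let $k\in\mathbb N$, and let $v=(w,\zeta)$ be a velocity at the origin with $w\ne0$. There are two systems whose connections restrict to the same symmetric closure $\{0\}\times\mathbb R^r$, with the same inputs, the same infinitesimal holonomy algebras and the same $k$-jet at the origin, such that exactly one is accessible from $v$.*

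*Proof.* Take $C=\{0\}$ and $C=\mathbb Rw$ in class 1. ∎

## IV. Description of the inaccessible cone at generic configurations

The systems of Section III are degenerate at the origin. We now ask what can persist on an open set of configurations.

### A. Two auxiliary results

Let $M\subset\mathbb R^m$ be open and connected. A **quadratic field** on $M\times\mathbb R^m$ is a vector field
$$F=(\rho(x)e)\cdot\partial_x+B(x)(e,e)\cdot\partial_e,$$
where $\rho(x)$ is a matrix and $B(x)$ is bilinear. It is **vertical** if $\rho=0$. We write $\mathcal E=e\cdot\partial_e$.

**Lemma 4.1.** *Let $F_0,\dots,F_s$ be quadratic fields with $\rho_0$ invertible on $M$. There is an ACCS on a neighbourhood $Q$ of $M\times\{0\}$ in $M\times\mathbb R$, with the single input $Y=\partial_z$ and linear fibre coordinates $(e,\zeta)$, such that $\mathcal S=\{e=0\}$ and*
$$C_{(x,z)}=\{e:\ \dim\operatorname{Lie}^{(\infty)}(F_0,\dots,F_s)_{(x,e)}<2m\}.$$
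*If $F_1,\dots,F_s$ are vertical, then $Q=M\times\mathbb R$ and $Y$ is parallel.*

*Proof.* Put $F=\sum z^jF_j$ and $\rho=\sum z^j\rho_j$. Let $Q$ be the component of $\{\det\rho\ne0\}$ containing $M\times\{0\}$, and define $(e,\zeta)$ by $\dot x=\rho e$ and $\dot z=\zeta$. Then
$$Z=\zeta\partial_z+F$$
is a second-order equation whose accelerations are quadratic in the velocities. So it is the spray of a torsion-free connection.

In these coordinates $Y^V=\partial_\zeta$ and $[Y^V,Z]=\partial_z$. Hence $\langle Y:Y\rangle=0$ and $\mathcal S=\{e=0\}$. The module $\mathcal M$ contains $\partial_\zeta$, $\partial_z$, $F$ and all $z$-derivatives of $F$, so it contains every $F_j$. Conversely, $\partial_\zeta$, $\partial_z$ and $\operatorname{Lie}^{(\infty)}(F_0,\dots,F_s)$ generate a module that is closed under brackets and contains $Z$ and $Y^V$. This gives the formula for $C_{(x,z)}$.

If $\rho=\rho_0$, the accelerations do not involve $\dot z$, so $Y$ is parallel. ∎

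The following test will be used with Lemma 4.1.

**(T)** *If analytic combinations of the $F_j$ give all the $\partial_{e_i}$ near $(x,e)$, then $e\notin C_{(x,z)}$.*

Indeed, the $x$-components of the brackets $[\partial_{e_i},F_0]$ are the columns of $\rho_0$.

The second lemma is a standard fact about derivations.

**Lemma 4.2.** *Consider a polynomial ring over an integral domain containing $\mathbb R$. Let $I\ne0$ be an ideal stable under a derivation $X$, and let $K$ be a prime element of positive degree that divides every element of $I$. Then $K$ divides $XK$.*

*Proof.* Choose $K^\mu G\in I$ with $K\nmid G$ and $\mu\ge1$ minimal. Then $K^\mu$ divides $X(K^\mu G)=\mu K^{\mu-1}G\,XK+K^\mu XG$. So $K$ divides $XK$. ∎

### B. Connections that restrict to the symmetric closure

Hyperplanes of $\mathbb R^m$ are in **general position** if any $m$ or fewer of their defining forms are independent.

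A **nonsingular hypersurface of degree $d$** is the real zero set of a real form $K$ of degree $d$ such that $dK$ has no zero in $\mathbb C^m\setminus\{0\}$ and every real irreducible factor of $K$ has a nonzero real zero. For $m=2$ this is a union of $d$ distinct lines. For $m\ge3$ the form $K$ is irreducible.

**Theorem 4.3.** *Let $\Sigma$ be accessible from some velocity, let $m\ge2$, and let the torsion-free connection $\nabla$ restrict to $\mathcal S$. Then, for generic $q$:*

1. *every nonsingular hypersurface contained in $C_q$ has degree at most $3$;*
2. *$C_q$ contains at most $m+1$ hyperplanes in general position.*

*Conversely, let $C\subset\mathbb R^m$ be the zero set of a nonzero form of degree $1$, $2$ or $3$, or a union of $m+1$ hyperplanes in general position. Then some ACCS on $\mathbb R^{m+1}$ with one parallel input has $C_q=C$ for every $q$.*

*Proof.* We first find a quadratic vector field whose flow preserves $C_q$.

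Work where $\mathcal S$ has corank $m$. A parallel distribution of a torsion-free connection is integrable, so there are coordinates $(x,z)$ in which $\mathcal S$ is spanned by the $\partial_{z_a}$. By the restriction hypothesis and the symmetry of the Christoffel symbols, the equations for $x$ are
$$\ddot x=-\Gamma(x,z)(e,e),\qquad e=\dot x .$$
Locally $\mathcal S$ has a frame of iterated symmetric products, so $\partial_{\dot z_a}\in\mathcal M$. Modulo these fields, $[\partial_{\dot z_a},Z]=\partial_{z_a}$ and $[\partial_{z_a},Z]=A_a$, where
$$A_a=-(\partial_{z_a}\Gamma)(e,e)\cdot\partial_e .$$
Thus $A_a\in\mathcal M$. Up to sign, $A_a$ is the curvature term $R(\partial_{z_a},v)v$ of [1], taken modulo $\mathcal S$. It is tangent to the fibres, so its flow preserves each $C_q$.

Call a vector field on $\mathbb R^m$ *radial* if it is everywhere proportional to $\mathcal E$. Suppose that all the $A_a$ are radial over some open set. On a smaller product neighbourhood, $\Gamma(x,z)(e,e)-\Gamma(x,z^0)(e,e)$ is then proportional to $e$. Let $Z_0$ be the spray of $\Gamma(\cdot,z^0)$ in the variables $(x,e)$. Since $[\mathcal E,Z_0]=Z_0$, the fields
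$$Z_0,\quad\mathcal E,\quad\partial_{z_a},\quad\partial_{\dot z_a}$$
span an involutive distribution on $\{e\ne0\}$. It contains $Z$ and the lifted inputs, and it has corank $2m-2>0$. This is impossible, because $N$ is nowhere dense.

Hence, for generic $q$, the cone $C_q$ is a proper subset of $\mathbb R^m$ and is preserved by a non-radial homogeneous quadratic vector field $A$. Fix such a $q$. The ideal of polynomials vanishing on $C_q$ is nonzero and stable under $A$.

A real irreducible polynomial with a nonsingular real zero divides every polynomial that vanishes on its real zero set [8, Theorem 4.5.1]. Applying Lemma 4.2 to each irreducible factor, we find that $K$ divides $AK$ whenever $K$ defines a nonsingular hypersurface in $C_q$. This includes hyperplanes.

What remains of 1 and 2 are cases of known bounds in the Poincaré problem, see [9] and [10], [11]. We include the short arguments. The first is Zariski's, as presented in [12].

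*Proof of 1.* Let $K$ have degree $d\ge2$, and write $AK=\ell K$ with $\ell$ linear. The field $A'=A-\ell\mathcal E/d$ is nonzero and satisfies $\sum A'_i\,\partial_iK=0$. The $m$ partial derivatives of $K$ have no common complex zero except the origin, so they form a regular sequence. Every relation among them is therefore generated by the Koszul relations, whose coefficients have degree $d-1$. Hence $d-1\le2$.

*Proof of 2.* Suppose that $C_q$ contains $m+2$ hyperplanes in general position. We may take their forms to be
$$e_1,\dots,e_m,\qquad\sum e_i,\qquad\sum t_ie_i,$$
with the $t_i$ distinct and nonzero. After subtracting a radial field from $A$, we may assume $A(\sum e_i)=0$. Then $Ae_i=e_i\sum_jc_{ij}e_j$ with $(c_{ij})$ skew, and for some linear form $\ell$,
$$\sum_{i<j}c_{ij}(t_i-t_j)e_ie_j=A\Big(\sum t_ie_i\Big)=\ell\sum t_ie_i .$$
The left side contains no squares, so $\ell=0$, and then $c=0$. Thus the original field was radial, a contradiction.

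*The converse.* Apply Lemma 4.1 with $M=\mathbb R^m$, with $F_0=e\cdot\partial_x$, with the vertical fields $e_i\mathcal E$, and with the following further vertical fields.

- If $C=\{K=0\}$ with $\deg K=d\le3$, take all fields $\mu(e)\,(\partial_iK\,\partial_{e_j}-\partial_jK\,\partial_{e_i})$, where $\mu$ is a monomial of degree $3-d$.
- For $m+1$ hyperplanes, choose coordinates so that $C=\{K=0\}$ with $K=e_1\cdots e_m\sum e_i$, and take all fields $e_ie_j(\partial_{e_i}-\partial_{e_j})$.

In both cases $K$ divides every $F_jK$, so $C\subset C_q$. At a point with $K\ne0$, the further fields span a hyperplane transverse to $\mathcal E$, namely $\ker dK$ or $\ker\sum de_i$. By (T), such a point is not in $C_q$. ∎

### C. Arbitrary connections

A **pencil** is the family of hyperplanes containing a fixed subspace of codimension two. The next theorem makes no assumption on $\mathcal S$.

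**Theorem 4.4.** *Let $\Sigma$ be accessible from some velocity. Then, for generic $q$, the set $N_q$ contains at most six hyperplanes of any pencil. For every $n\ge3$ there is an ACCS such that $N_q$ is the union of exactly six hyperplanes of a pencil for every $q$.*

The proof counts the roots of a determinant, as is done for invariant curves in Darboux theory [13]. Its simplest case, in which the cross-ratios of the hyperplanes are constant, parallels the link between geodesic 4-webs and fractional-linear integrals on surfaces found by Agafonov and Alves [14].

*Proof.* Sharpness follows from the example of Section V-A, with equations $\ddot z_a=u_a$ appended when $n>3$. For the bound, suppose that the configurations with seven inaccessible hyperplanes in a pencil are dense in some open set $O$. We shrink $O$ freely and construct a local first integral.

*Step 1: seven analytic hyperplane fields.* We may assume that $O$ is a connected chart and that some determinant of brackets $\Delta_q(v)$ is a nonzero form for every $q\in O$. Every hyperplane in $N_q$ comes from a linear factor of $\Delta_q$.

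By semialgebraic cell decomposition [8, Chs. 2 and 9], the space of nonzero forms of a given degree is a finite union of locally closed analytic submanifolds, over each of which the distinct real linear factors, up to scale, are given by finitely many analytic maps. One of these submanifolds has a preimage under $q\mapsto\Delta_q$ with nonempty interior. After shrinking $O$, the real linear factors of $\Delta_q$ are therefore given by finitely many analytic one-forms, pairwise independent at each point.

For any seven of these forms, the condition that their kernels lie in $N_q$ and in one pencil is the vanishing of analytic functions of $q$. The union of these finitely many zero sets is dense, so one of them is all of $O$. Call the corresponding forms $\ell_1,\dots,\ell_7$.

Each $\ell_k$ annihilates the inputs, since otherwise Proposition 2.3 would give $N_q=T_qQ$. Also
$$\ell_k\ \text{ divides }\ Z\ell_k .\tag{4.1}$$
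To see this, apply Lemma 4.2 in $C^\omega(O)[v]$ to the ideal of elements vanishing on $N$. This ideal contains $\Delta$ and is stable under $Z$. The form $\ell_k$ can be taken as a fibre coordinate, so it is prime and divides every element of the ideal.

*Step 2: the cross-ratios depend on at most two variables.* Rescale the seven forms to
$$e_1,\qquad e_2,\qquad e_2-e_1,\qquad e_2-p_ke_1\quad(k=4,\dots,7),$$
where the functions $0,1,p_4,\dots,p_7$ on $O$ take distinct values at each point. By (4.1), the cubic form $e_1Ze_2-e_2Ze_1$ vanishes on the first three hyperplanes. So it equals $\lambda e_1e_2(e_1-e_2)$ for a function $\lambda$ on $O$. With $p=e_2/e_1$, this reads
$$Zp=e_1\,\lambda\,p(1-p).$$
Since $Z$ is tangent to $\{p=p_k\}$,
$$dp_k=\lambda\,p_k(1-p_k)\,e_1\quad\text{on }\ker(e_2-p_ke_1).\tag{4.2}$$
In particular, each $dp_k$ lies in the span of $e_1$ and $e_2$.

After shrinking $O$, the map $(p_4,\dots,p_7)$ has constant rank $\kappa\le2$. Some $\kappa$ of its components form a surjective submersion $x\colon O\to M\subset\mathbb R^\kappa$, and each $p_k$ is a function of $x$. Write $dx=\alpha e_1+\beta e_2$ with $\alpha,\beta\colon O\to\mathbb R^\kappa$. The map
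$$\pi=(x,p)\colon TO\setminus\{e_1=0\}\to M\times\mathbb R$$
is a surjective submersion. Its differential annihilates the $Y_a^V$ and sends $Z$ to $e_1$ times
$$(\alpha+p\beta)\cdot\partial_x+\lambda\,p(1-p)\,\partial_p .\tag{4.3}$$

*Step 3: a determinant with too many roots.* For $x\in M$, let $W_x\subset\mathbb R^{2\kappa+1}$ be the vector space of all triples $(\alpha,\beta,\lambda)$ for which (4.3) is tangent, over $x$, to the four graphs $p=p_k$. By (4.2), the triple attached to $q\in O$ belongs to $W_{x(q)}$.

Shrink $M$ and $O$ so that $M$ is connected and $W$ has an analytic frame. The frame gives vector fields $\xi_1,\dots,\xi_s$ on $M\times\mathbb R$ of the form (4.3), with coefficients depending on $x$ only. These fields, and hence their brackets, are tangent to the six disjoint graphs
$$p=0,\qquad p=1,\qquad p=p_k(x)\quad(k=4,\dots,7).$$
Any determinant of $\kappa+1$ such fields vanishes on all six graphs. If it has degree at most five in $p$, it therefore vanishes identically.

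A determinant of $\kappa+1$ of the $\xi_i$ has degree at most $\kappa+2\le4$. So the $\xi_i$ span a distribution $\mathcal F$ of generic rank at most $\kappa$. If that rank is $0$ or $1$, then $\mathcal F$ is involutive where it is regular.

If the rank is $2$, then $\kappa=2$. The components of each $\xi_i$ have degrees at most $(1,1,2)$ in $p$, and those of $[\xi_i,\xi_j]$ have degrees at most $(2,2,3)$. Thus
$$\deg_p\det\big(\xi_i,\xi_j,[\xi_i,\xi_j]\big)\le5 .$$
These determinants vanish, so again $\mathcal F$ is involutive where it is regular.

In every case the Frobenius theorem gives a function $h$, on some open subset of $M\times\mathbb R$, with $dh\ne0$ and $\xi_ih=0$ for all $i$. Then $h\circ\pi$ is a submersion annihilated by $Z$ and all $Y_a^V$. So $N$ has interior points, a contradiction. ∎

**Corollary 4.5.** *Let $m=2$ and let $\Sigma$ be accessible from some velocity. For generic $q$, the set $N_q$ is either $\mathcal S_q$ or a union of at most six hyperplanes containing $\mathcal S_q$. If the torsion-free connection restricts to $\mathcal S$, there are at most three. Both bounds are attained, whereas at a single configuration any finite number occurs.*

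*Proof.* A nonempty proper algebraic cone in a plane is the origin or a finite union of lines. Apply Theorems 3.1, 4.3 and 4.4, together with Section V-A. ∎

## V. Examples

### A. Three degrees of freedom and six inaccessible planes

Let $M=\{(x,y):1<x<y\}$ and $f=y+x^2$, so that $0<1<x<y<f$. Consider
$$\begin{aligned}
F_0&=x(e_2-xe_1)\,\partial_x-2(f-x)(e_2-ye_1)\,\partial_y,\\
F_1&=(e_1-e_2)(x\partial_x+y\partial_y+e_2\partial_{e_2})+(f-1)(e_2-ye_1)\,\partial_y,\\
F_2&=e_1\mathcal E .
\end{aligned}$$
Since $\det\rho_0=-2x(f-x)(y-x)\ne0$, Lemma 4.1 gives a single-input ACCS in dimension three. We claim that $N_q$ is, for every $q$, the zero set of
$$K=e_1\,e_2\,(e_2-e_1)(e_2-xe_1)(e_2-ye_1)(e_2-fe_1).$$

In the coordinates $(x,y,p,e_1)$, with $p=e_2/e_1$, we have $F_0=e_1\eta$, $F_1=e_1\xi$ and $F_2=e_1^2\partial_{e_1}$, where
$$\begin{aligned}
\xi&=(1-p)(x\partial_x+y\partial_y+p\partial_p)+(f-1)(p-y)\partial_y,\\
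\eta&=x(p-x)\partial_x-2(f-x)(p-y)\partial_y .
\end{aligned}$$
Direct differentiation gives the following table.

| $g$ | $\xi g/g$ | $\eta g/g$ |
|---|---|---|
| $p$ | $1-p$ | $0$ |
| $p-1$ | $-p$ | $0$ |
| $p-x$ | $1-p$ | $-x$ |
| $p-y$ | $2-p-f$ | $2(f-x)$ |
| $p-f$ | $2-p-f+x^2$ | $2(f-x)-2x^2$ |

Also $F_0e_1=F_1e_1=0$ and $F_2K=6e_1K$. So $K$ divides every $F_jK$, and the six planes are inaccessible.

Off these planes put $\tau=\log|(p-f)/(p-y)|$. Since $\partial_y\tau\ne0$, we may use $(x,p,\tau)$ in place of $(x,y,p)$. By the table,
$$\xi=(1-p)(x\partial_x+p\partial_p)+x^2\partial_\tau,\qquad \eta=x(p-x)\partial_x-2x^2\partial_\tau,$$
and hence
$$[\xi,\eta]=(1-p)\,\eta+2x^2(x-1)\,\partial_\tau .$$
Thus $\xi$, $\eta$, $[\xi,\eta]$ and $\partial_{e_1}$ are independent wherever $K\ne0$. This proves the claim.

### B. A Riemannian system with $m+3$ inaccessible hyperplanes

For every $m\ge2$ we construct a Riemannian manifold of dimension $m+1$, with one input, such that every $C_q$ is the union of exactly $m+3$ hyperplanes in general position. So part 2 of Theorem 4.3 needs the restriction hypothesis even for Levi-Civita connections.

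Take distinct points $x_1,\dots,x_{m+3}$ on a line, with conjugate momenta $e_1,\dots,e_{m+3}$. We use the functions familiar from the Gaudin model,
$$H_{ij}=(x_i-x_j)^2e_ie_j\qquad(i\ne j).$$
A Möbius transformation $g$ multiplies $(x_i-x_j)^2$ by $g'(x_i)g'(x_j)$ and divides $e_i$ by $g'(x_i)$. It therefore preserves each $H_{ij}$ and each set $\{e_k=0\}$. The Hamiltonian flow of $H_{ij}$ also preserves $\{e_k=0\}$, because $e_k$ divides $\partial H_{ij}/\partial x_k$.

Reduce by the Möbius group at zero momentum. Locally the reduced space is $T^*M$, where $M$ has coordinates $x_1,\dots,x_m$, the last three points are fixed, and their momenta are determined by
$$\sum e_i=\sum x_ie_i=\sum x_i^2e_i=0 .$$
By the Vandermonde determinant, the hyperplanes $\{e_k=0\}$ are in general position in every fibre. The Hamiltonian fields of the reduced functions $H_{ij}$ are quadratic fields, and their flows preserve these hyperplanes. For $m=2$ the hyperplanes are the conormal lines of Bol's 5-web.

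Off the hyperplanes, the differentials $dH_{ij}$ have no common kernel. Indeed, the ratios $H_{ij}H_{kl}/(H_{ik}H_{jl})$ are squared cross-ratios, so a vector in the kernel satisfies $dx=0$. It then satisfies $de_i/e_i+de_j/e_j=0$ for all $i\neq j$, so it is zero. Thus the Hamiltonian fields span the tangent space there.

Fix $x^0\in M$, list the $H_{ij}$ as $H_1,\dots,H_s$, and put
$$H_0=-\sum_{i<j}\frac{H_{ij}}{(x_i^0-x_j^0)^2}.$$
Over $x^0$ we have $H_0=-\sum_{i<j}e_ie_j=\frac12\sum e_i^2$. Hence, near $(x^0,0)$,
$$H=\tfrac12\zeta^2+\sum_{j=0}^sz^jH_j$$
is the kinetic energy of a Riemannian metric, with $\zeta$ the momentum conjugate to $z$. Take the input $Y=\partial_z$.

After the Legendre transformation, the spray differs from that of Lemma 4.1 only by $-(\partial_zH)\partial_\zeta$. This term is a multiple of $Y^V$ and does not depend on $\zeta$, so it changes neither $\mathcal M$ nor $\mathcal S$. The inaccessible cone is therefore the union of the $m+3$ hyperplanes.

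### C. A nonsingular quartic

Part 1 of Theorem 4.3 also needs the restriction hypothesis for every $m\geq2$. Section V-A shows this for $m=2$, so let $m\ge3$. The construction moves the coefficients of a hypersurface at rates linear in $e$, like Voisin's vector fields on universal hypersurfaces [15].

Let $b(x)$ be the symmetric tridiagonal matrix with diagonal $(1,\dots,1,-1)$ and with $b_{i,i+1}=x_i$ for $i<m$. Put
$$w=(e_1^2,\dots,e_m^2),\qquad \mu=b(x)^{-1}w,\qquad K=w\cdot\mu .$$
At $x=0$ we have $K=e_1^4+\dots+e_{m-1}^4-e_m^4$. So $K$ defines a nonsingular quartic for every $x$ in a small ball $M\subset\mathbb R^m$.

We have $\partial_{e_i}K=4e_i\mu_i$ for all $i$, and $\partial_{x_i}K=-2\mu_i\mu_{i+1}$ for $i<m$. Hence $K$ is annihilated by the quadratic fields
$$G_i=2e_i\partial_{x_i}+\mu_{i+1}\partial_{e_i},\qquad G_i'=2e_{i+1}\partial_{x_i}+\mu_i\partial_{e_{i+1}}\qquad(i<m).$$
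Apply Lemma 4.1 to $F_0=e_m\partial_{x_m}+\sum_iG_i$, together with all $G_i$, all $G_i'$ and $e_1\mathcal E$. Then $K$ divides every $F_jK$, so every $C_q$ contains a nonsingular quartic.

On the other hand,
$$e_{i+1}G_i-e_iG_i'=e_{i+1}\mu_{i+1}\partial_{e_i}-e_i\mu_i\partial_{e_{i+1}} .$$
Where $K$ and all $e_i\mu_i$ are nonzero, these $m-1$ fields and $e_1\mathcal E$ span all the $\partial_{e_i}$. By (T), the system is accessible from those velocities.

## VI. Conclusions and future works

### A. Conclusions

On the symmetric closure, accessibility can be decided without the restriction hypothesis of [1], cf. Proposition 2.3. Outside it, in corank at least two, that hypothesis places no constraint on the inaccessible cone at one configuration, even when the holonomy algebra is held fixed, cf. Theorem 3.1.

The hypothesis matters at generic configurations of systems that are accessible from some velocity. For torsion-free connections it gives the sharp bounds of Theorem 4.3. In corank two it lowers the largest number of inaccessible hyperplanes from six to three.

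### B. Future works

For Levi-Civita connections in corank two, Corollary 4.5 and Section V-B show that the largest generic number of inaccessible hyperplanes is five or six. We have not determined which. For $m\ge3$, the optimal replacements for the two bounds of Theorem 4.3 without the restriction hypothesis also remain open.
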